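# Locally-Bounded Compression with Unobserved Errors: Dimension-Free Rates and Sharp Delay Thresholds for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally-bounded compressor reproduces every input of norm at most $1$ within error $1-\delta$. Algorithms for this class require the sender to know the error, which it cannot do if the error arises on the link. We remove this requirement, for adversarial errors and without clean feedback or shared randomness. In every norm on $\mathbb R^d$, we show that $d$ bits still cross a link exactly in $\mathcal O(1/\delta)$ rounds. This gives a dimension-free $\mathcal O(D/(\delta T))$ nonconvex rate after $T$ rounds on networks of diameter $D$, and linear convergence under the Polyak–Łojasiewicz (P–L) condition. If a round may carry a bounded number of vectors and the norm is Euclidean, every algorithm with boundedly many bits per coordinate runs at full speed after a delay of
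$$2\Big\lfloor \frac{\pi}{4\arccos(1-\delta)}\Big\rfloor$$
rounds. Away from its jump points, this delay is exactly optimal on every connected graph, already for quadratic costs.

## I. Introduction

In distributed optimization, $n$ agents exchange messages over a network in order to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
where the possibly nonconvex cost $f_i$ is known only to agent $i$. When $d$ is large, the messages have to be compressed.

Much of the theory assumes an error bound valid for all inputs [2]–[4]. A bound valid only on a ball was used in [5], [6] under strong convexity or the P–L condition. Wang et al. [1] formulated the general locally-bounded class and analyzed it for nonconvex costs. They obtained an $\mathcal O(T^{-1/2})$ rate, and $\mathcal O(T^{-2/3})$ with one uncompressed round or a common initial point. For their globally-bounded class, they also allowed bounded noise, with communication noise as one interpretation.

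In these analyses, the sender and its neighbors update their memories with the same compressed vector. The sender must therefore know the error exactly. Errors unknown to the sender have mainly been modeled as zero-mean random noise [7], [8], which can be averaged out. Worst-case errors cannot be averaged out, and the local region prevents the sender from overcoming them by amplification.

Classical coding settles only part of this problem. In the Euclidean norm, one-way codes have positive rate when the error radius is below $1/\sqrt2$ and zero rate above it [9], [10]. Barriers of this kind can be passed with noiseless feedback [11] or secret shared randomness [12], and the number of noiseless feedback rounds was studied in [13]. Closest to our setting, Gupta, Kalai and Zhang [14] showed that corrupted feedback also helps. They treat binary erasures with a total error budget, using quadratically many transmitted bits. The two-way Euclidean channel of [15] is a different model, in which the two signals are superposed.

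**Table I.** Results for errors that are bounded on a local region.

| Reference | Sender knows the error | Setting | Result |
|---|---|---|---|
| [5], [6] | Yes | Strongly convex / P–L | Linear |
| [1] | Yes | Nonconvex | $\mathcal O(T^{-1/2})$ or $\mathcal O(T^{-2/3})$ |
| Theorem 2 | No | Nonconvex / P–L, any norm | $\mathcal O(D/(\delta T))$ / linear |
| [9], [10] | No | Euclidean, one-way | Threshold $1/\sqrt2$ |
| Theorems 3, 4 | No | Euclidean, delay $2j$ | Threshold $\cos\frac{\pi}{4j+4}$ |

This leaves two questions about locally-bounded compressors whose errors the sender cannot see: (i) whether dimension-free rates remain possible for every $\delta>0$, and (ii) what exactly is lost.

### A. Main Contributions

(i) We show that $d$ bits can be delivered without error in $\mathcal O(1/\delta)$ rounds, with one compressed vector per link and round. The constant is independent of the norm and the dimension. In the Euclidean norm this order is optimal, even for a sender who sees the errors (Theorem 1).

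(ii) We deduce an $\mathcal O(D/(\delta T))$ nonconvex rate and linear convergence under the P–L condition (Theorem 2). The nonconvex rate improves on [1] under a weaker assumption on the compressor.

(iii) In the Euclidean norm, we show that unobserved errors cost only an additive delay. A delay of $2j$ rounds suffices, with boundedly many vectors per round, if $1-\delta<\cos\frac{\pi}{4j+4}$ (Theorem 3).

(iv) We prove that each of these thresholds is sharp for all deterministic algorithms. Above it, the required number of vectors per round is the $2j$-fold iterated logarithm of $d$, up to a factor of the next iterate (Theorem 4). The threshold for $j=0$ is classical. To our knowledge, the others are new.

Several ingredients have earlier sources. List decoding followed by hashing comes from [16], [17], and iterated-logarithm reductions come from [18], [19]. Shift graphs and Ramsey arguments are standard in lower bounds for local algorithms [20], [21]. Trotter and Winkler [22] studied an analogue of our Lemma 4 for events in a probability space. The main new step is Lemma 2, which shows that repeated exchange of lists forces every remaining ambiguity to contain a shift.

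### B. Organization and Notations

Section II gives the model, Section III the algorithms, and Section IV the analysis. Section V concludes, and the longer proofs are in the Appendix.

**Notations:** We write $[N]=\{1,\dots,N\}$ and $\|\cdot\|$ for the Euclidean norm. The symbol $\log$ denotes the binary logarithm. The $j$-fold iterate of $\max\{1,\log(\cdot)\}$ is $\log^{(j)}$, and $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$. For a tuple $w$, the tuples $w^-$, $w^+$ and $w^\circ$ are obtained by deleting its last entry, its first entry, and both, respectively. Increasing always means strictly increasing. We put
$$\rho=1-\delta,\qquad \rho_k=\cos\frac{\pi}{2k+2}.$$

## II. Problem Formulation

### A. Blind Locally-Bounded Compressors

**Definition 1.** Fix a norm $\|\cdot\|_X$ on $\mathbb R^d$ and $\delta\in(0,1]$. In a *call* to a blind locally-bounded compressor, the sender chooses $x$ with $\|x\|_X\le1$, and the receiver obtains $y$ with
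$$\|y-x\|_X\le 1-\delta. \tag{2}$$
At each call, $y$ is chosen by an adversary who knows the algorithm, the costs and the past. The sender is not told $y$.

After rescaling, [1, Definition 1] is the case in which $X=\ell_p^d$ and $y$ is a known function of $x$. Inputs outside the ball carry no guarantee, so excluding them loses nothing.

One call always carries one reliable bit, because two antipodal unit vectors have no common output. We call this sending *bit by bit*. For $p=\infty$, the signs of the coordinates even carry $d$ bits. For $p=2$ and $\rho>1/\sqrt2$, however, the number of pairwise distinguishable inputs is bounded independently of $d$ [9].

**Remark 1.** Algorithm 1 of [1] depends on the sender knowing the output. Its auxiliary variables $y_i$ accumulate Laplacian combinations of the messages, and so they sum to zero. If one neighbor receives a perturbed copy of one message, this sum is a nonzero constant from then on. The sum of the dual variables then grows linearly, and the primal update shows that the iterates cannot stay bounded.

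### B. Communication Network and Cost Functions

**Assumption 1.** The graph $\mathcal G=([n],\mathcal E)$ is undirected and connected, with diameter $D\ge1$.

In a round of *width* $m$, each direction of each edge carries $m$ calls. An agent's inputs may depend on its own cost and on what it received in earlier rounds. Algorithms are deterministic, know $\mathcal G$, $X$ and $\delta$, and have no other means of communication.

**Assumption 2.** Each $\nabla f_i$ is $\ell$-Lipschitz, and $f^*=\inf f>-\infty$.

**Assumption 3** (P–L condition). For some $\nu\in(0,\ell]$ and all $x$, we have $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^*)$.

**Definition 2.** For an integer $b\ge1$, a *$b$-bit algorithm* is a deterministic algorithm for noiseless links that sends one word of $bd$ bits on each directed link in each *step*.

For example, Algorithm 1 of [1] with its 1-bit compressor is a $1$-bit algorithm. We will reproduce such algorithms exactly using only calls of the form (2).

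## III. List Exchange and Optimization Algorithms

### A. Algorithm Design

We first consider one edge, with endpoints Alice and Bob. Although Bob cannot decode uniquely, he can always narrow the message down to a short list.

**Lemma 1.** Let $L=\lceil4/\delta^2\rceil$. Words of $B$ bits can be encoded in $\lceil4B/(\delta d)\rceil$ calls so that at most $L$ words are consistent with any received sequence.

*Proof.* See Appendix A. ∎

Our protocol has Bob send his list back, Alice send her list of Bob's possible lists, and so on. To describe the resulting strings, fix an alphabet $[N]$ and a list size $L$.

A *view* of level $0$ is the empty string, and a view of level $1$ is one symbol. A view of level $t+1$ is the concatenation of a level-$(t-1)$ view, its *parent*, and $L$ level-$t$ views, its *candidates*. For $t\ge2$, we require that each candidate have this parent among its own candidates.

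All level-$t$ views have the same length, which is at most $(L+1)^{t-1}$. The *root* of an odd-level view is the symbol reached by repeatedly taking parents.

**Algorithm 1** (List exchange).

1. Input: an odd number $k$, and a symbol $v_1\in[N]$ held by Alice. Bob holds the empty view $v_0$.
2. For $t=1,\dots,k$:
   - The holder of $v_t$ sends it with a code of list size $L$.
   - The other party keeps the decoded strings that are level-$t$ views and, if $t\ge2$, have $v_{t-1}$ as a candidate.
   - That party forms $v_{t+1}$ with parent $v_{t-1}$ and the kept strings as candidates, repeating one if necessary.
3. Output: Alice holds $v_k$ and Bob holds $v_{k+1}$.

By induction, $v_t$ is always kept. Hence $v_k$ is a candidate of $v_{k+1}$, and its root is Alice's symbol.

### B. Ambiguity Handling

Suppose that the adversary always outputs the midpoint of two codewords. Bob first hesitates between two symbols $w_1$ and $w_2$. Alice, holding $w_2$, then hesitates between the lists $(w_1,w_2)$ and $(w_2,w_3)$. After $k$ rounds, the two possibilities have the form $w^-$ and $w^+$.

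Such shifted tuples can be encoded almost antipodally. Put
$$c_i=(-1)^i\sqrt{\tfrac{2}{k+1}}\,\sin\tfrac{\pi i}{k+1},\qquad S(\xi_1,\dots,\xi_k)=\sum_{i=1}^kc_i\xi_i .$$
We have $c_0=c_{k+1}=0$, $\sum_ic_i^2=1$, and $c_{i-1}+c_{i+1}=-2c_i\cos\frac\pi{k+1}$. Thus, for orthonormal $\xi=(\xi_1,\dots,\xi_{k+1})$,
$$\|S(\xi^\pm)\|=1,\qquad \|S(\xi^-)-S(\xi^+)\|^2=\sum_{i=1}^{k+1}(c_i-c_{i-1})^2=4\rho_k^2. \tag{3}$$
When $\rho<\rho_k$, these two vectors have no common output. Lemma 2 will show that every adversary leaves this shift structure behind.

### C. Optimization Layer

For explicit rates, we use the following $8$-bit algorithm. It quantizes gradient differences, as in [3], [23], on a breadth-first tree rooted at agent $1$.

By the usual volume bound, there is a map $\mathcal Q$ on the Euclidean unit ball with at most $129^d\le2^{8d}$ values and $\|\mathcal Q(x)-x\|\le1/64$. Let $a_i$ be the depth of agent $i$ and $n_i$ the size of its subtree. Each $i\ne1$ shares a vector $\hat y_i$ with its parent. At any moment of iteration $t$, write
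$$y_i=\frac1{n_i}\Big(\nabla f_i(x_t)+\sum_{j\text{ child of }i}n_j\hat y_j\Big).$$

**Algorithm 2** (Quantized gradient aggregation).

1. Input: a common point $x_0$ and a positive $s_0\ge\max_i\|\nabla f_i(x_0)\|$. Set $\hat y_i=0$.
2. For $t=0,1,\dots$:
   - In steps $\tau=1,\dots,2D+3$, each $i\ne1$ with $h=\tau-2(D-a_i)\ge1$ sends $q=\mathcal Q\big((y_i-\hat y_i)/(2^{2-h}s_t)\big)$ to its parent. Both add $2^{2-h}s_tq$ to $\hat y_i$.
   - In the next $D$ steps, $q=\mathcal Q(y_1/(2s_t))$ is passed down the tree.
   - All agents set $z_t=2s_tq$, $\;x_{t+1}=x_t-z_t/\ell$, and $s_{t+1}=2\|z_t\|+s_t/16$.

## IV. Convergence and Delay Analysis

Subsection A proves the structural property of Algorithm 1, and Subsection B applies it to rounds of width one. Subsection C determines when shifts can be separated, and Subsection D derives the exact delay.

### A. Shift Guarantee

The *order type* of a string is the pattern of the relations $<,=,>$ among its entries. For a tuple $P$ of positions, $a[P]$ is the tuple of entries of $a$ at those positions.

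**Lemma 2.** Let $k$ be odd, and let $a,a'$ be candidates of one level-$(k+1)$ view. Suppose that they have the same order type and that $a$ has a smaller root than $a'$. Then there are a $k$-tuple $P$ of positions and an increasing $(k+1)$-tuple $w$ such that
$$a[P]=w^-,\qquad a'[P]=w^+ .$$

*Proof.* Since the order types agree, some increasing bijection $\phi$ of $\mathbb R$ maps $a$ to $a'$ entrywise. Let $z_{k+1}$ be the given view and $z_k=a$. For $t=k,\dots,2$, let $z_{t-1}$ be the parent of $z_{t+1}$. As $k$ is odd, $z_1$ is the root of $a$.

We claim that for each $t\in[k]$ there is $\psi\in\{\phi,\phi^{-1}\}$ such that both $z_t$ and $\psi(z_t)$ are candidates of $z_{t+1}$. For $t=k$, this holds with $\psi=\phi$. Suppose that it holds for some $t\ge2$. By the definition of a view, $z_{t-1}$ is a candidate of both $z_t$ and $\psi(z_t)$. Applying $\psi^{-1}$ to the second fact shows that $\psi^{-1}(z_{t-1})$ is also a candidate of $z_t$. This proves the claim for $t-1$.

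The root of $a'$ is $\phi(z_1)>z_1$, so the orbit $(\phi^j(z_1))_{j\in\mathbb Z}$ is increasing. If $z_t$ contains $t$ consecutive points of this orbit, then by the claim $z_{t+1}$ contains these points and their shift by one place. By induction, $a=z_k$ contains $k$ consecutive orbit points $w_1<\dots<w_k$. At the same positions, $a'$ has the entries $\phi(w_i)=w_{i+1}$. ∎

### B. Unit-Width Case

**Theorem 1.** Consider rounds of width one under Definition 1.

(i) There is an absolute constant $c$ such that, for all $d$, $X$ and $\delta$, a word of $d$ bits can be delivered across an edge without error in at most $c/\delta$ rounds. Hence each step of a $b$-bit algorithm can be reproduced exactly in at most $2bc/\delta$ rounds.

(ii) If $X$ is Euclidean, $d\ge2$ and $\delta\le1/4$, delivering $d$ bits takes at least $(2\delta+d^{-1}\log(2d))^{-1}$ rounds. This holds even if the sender is told every output.

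*Proof.* See Appendix B. ∎

**Theorem 2.** Under Definition 1 and Assumptions 1 and 2, run Algorithm 2 by means of Theorem 1. After $r$ rounds, all agents hold the same iterate $x^{(r)}$. With $\Delta=f(x_0)-f^*$ and an absolute constant $c$, for all $T\ge1$,
$$\frac1T\sum_{r=0}^{T-1}\|\nabla f(x^{(r)})\|^2\le\frac{cD(\ell\Delta+s_0^2)}{\delta T}. \tag{4}$$
If Assumption 3 also holds, then
$$f(x^{(T)})-f^*\le2\Big(\Delta+\frac{s_0^2}{\ell}\Big)\exp\Big(-\frac{\nu\delta T}{cD\ell}\Big). \tag{5}$$

*Proof.* See Appendix C. ∎

**Remark 2.** Here $T$ counts every round, including those spent on error correction. Neither $T$, $\nu$, nor a lower bound on $f^*$ is used. The order $D\ell\Delta/T$ is that of the lower bound in [24] for zero-respecting methods with exact communication. We do not claim that the product $D/\delta$ is optimal. Unlike [1], we use a spanning tree and send different messages to different neighbors.

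### C. Separation Guarantee

From now on, $X$ is Euclidean. A *$k$-separator of width $m$* assigns $m$ inputs $F(u)$ to each increasing $k$-tuple $u$ in $[N]$. For every increasing $(k+1)$-tuple $w$, the blocks $F(w^-)$ and $F(w^+)$ must be more than $2\rho$ apart in at least one call.

**Lemma 3.** Fix $k$, $b$ and $\delta$, and let $N=2^{bd}$. There is a $k$-separator of width $\mathcal O(\log^{(k-1)}d)$. If $\rho<\rho_k$, there is one of width $\mathcal O(1)$.

*Proof.* The first construction is that of [18]. Let $\chi_1(w_1)$ be the $bd$-bit name of $w_1$. Let $\chi_{t+1}(w)$ consist of the first position at which $\chi_t(w^-)$ and $\chi_t(w^+)$ differ, together with the bit of $\chi_t(w^-)$ there. By induction, $\chi_t(w^-)\ne\chi_t(w^+)$ for all increasing $(t+1)$-tuples $w$. Each stage reduces the length from $B$ to $\lceil\log B\rceil+1$. Send $\chi_k$ bit by bit.

For the second claim, we may therefore assume that $d$ is large. Choose $\eta\in(0,1)$ with $\rho_k\sqrt{(1-\eta)/(1+\eta)}>\rho$, and an integer $m>4k^2(k+1)b/\eta^2$. For $h\in[m]$ and $s\in[N]$, draw $\xi_h(s)$ independently and uniformly from $\{\pm d^{-1/2}\}^d$.

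Call $h$ *good* for an increasing $(k+1)$-tuple $w$ if $|\langle\xi_h(w_i),\xi_h(w_j)\rangle|\le\eta/k$ for all $i\ne j$. By Hoeffding's inequality, $h$ fails to be good with probability at most
$$k(k+1)e^{-\eta^2d/(2k^2)}\le e^{-\eta^2d/(4k^2)}.$$
There are at most $2^{(k+1)bd}$ tuples. Hence, for some outcome, every $w$ has a good $h$.

Let the $h$-th input of $F(u)$ be $S(\xi_h(u_1),\dots,\xi_h(u_k))/\sqrt{1+\eta}$ if this vector lies in the unit ball, and $0$ otherwise. For a good $h$, the Gram matrix of the vectors $\xi_h(w_i)$ is within $\eta$ of the identity in operator norm. By (3), the vectors for $w^-$ and $w^+$ then lie in the ball and are more than $2\rho$ apart. ∎

The constant in (3) cannot be improved in any dimension.

**Lemma 4.** For $t\ge1$ and $\rho>\rho_t$, there is $s=s(t,\rho)$, independent of $d$, such that no $t$-separator of width one exists on an alphabet of size $s$.

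*Proof.* Suppose that such separators $F$ exist on arbitrarily large alphabets. Color each $2t$-subset by the Gram matrix of the values of $F$ on its $t$-subsets, rounded to precision $1/j$. Ramsey's theorem gives a monochromatic set of size $j+2t$. Any two $t$-tuples among its first $j$ elements can be completed to a $2t$-subset by adding larger elements. Hence their inner product is determined, within $1/j$, by the order type of their concatenation.

Let $j\to\infty$ along a subsequence. We obtain a positive semidefinite kernel $K$ on the increasing $t$-tuples of $\mathbb Z$ that depends only on this order type. Put
$$r(j)=K\big((1,\dots,t),(1+j,\dots,t+j)\big).$$
This is an even positive semidefinite sequence with $r(0)\le1$ and $2(r(0)-r(1))\ge4\rho^2$.

For $|j|\ge t$ the two windows are disjoint, so $r(j)$ equals a constant $\gamma$. Moreover, $\gamma=\lim_{M\to\infty} M^{-2}\sum_{i,j\in[M]}r(i-j)\ge0$. Put $a_j=r(j)-\gamma$. For $\theta\notin2\pi\mathbb Z$,
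$$\sum_{|j|<t}a_je^{\mathrm ij\theta}=\lim_{M\to\infty}\frac1M\sum_{i,j\in[M]}r(i-j)e^{\mathrm i(i-j)\theta}\ge0 .$$
Fejér's inequality [25] states that a nonnegative trigonometric polynomial of degree at most $t-1$ satisfies $|a_1|\le a_0\cos\frac\pi{t+1}$. Since $0\le a_0\le1$,
$$4\rho^2\le2(a_0-a_1)\le2+2\cos\frac{\pi}{t+1}=4\rho_t^2,$$
which is a contradiction. ∎

### D. Bounded-Width Case

A $b$-bit algorithm is *run with delay* $j$ if, for every $t$, each agent knows its incoming words of steps $1,\dots,t$ by the end of round $t+j$.

**Theorem 3.** Under Definition 1 and Assumption 1, let $X$ be Euclidean and $k$ odd. Every $b$-bit algorithm can be run with delay $k-1$ in rounds of width $\mathcal O(\log^{(k-1)}d)$. If $1-\delta<\rho_k$, width $\mathcal O(1)$ suffices. The constants depend only on $b$, $k$, $\delta$ and $\mathcal G$.

*Proof.* See Appendix D. ∎

The delay is paid once, however long the algorithm runs. For the converse, consider the costs
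$$f_i(x)=\tfrac12\|x-u_i\|^2,\qquad\|u_i\|\le1, \tag{6}$$
and fix $\epsilon\in(0,1/(4n))$. Let $m_T(d)$ be the least width for which some algorithm always brings every agent within $\epsilon$ of the minimizer of (1) in $T$ rounds. For $T<D$, no width suffices.

**Theorem 4.** Under Definition 1 and Assumption 1, let $X$ be Euclidean. Fix $T\ge D$ and put $k=2\lfloor(T-D)/2\rfloor+1$. As $d\to\infty$, the following hold.

(i) If $1-\delta<\rho_k$, then $m_T(d)=\mathcal O(1)$.

(ii) If $1-\delta>\rho_k$, then
$$m_T(d)=\Omega\Big(\frac{\log^{(k-1)}d}{\log^{(k)}d}\Big)\quad\text{and}\quad m_T(d)=\mathcal O\big(\log^{(k-1)}d\big).$$

Consequently, if $\pi/(4\arccos(1-\delta))$ is not an integer, the least number of rounds attainable with dimension-free width is
$$D+2\Big\lfloor\frac{\pi}{4\arccos(1-\delta)}\Big\rfloor. \tag{7}$$

*Proof.* See Appendix E. ∎

**Remark 3.** A sender who evaluates the compressor itself, as in [1], knows the receiver's list. It can append the position of the true word in the same round, so $D$ rounds suffice for every $\delta$. The second term of (7) is thus the exact price of not seeing the error. It equals $0,2,4,6$ on the successive intervals of $1-\delta$ that end at approximately $0.707$, $0.924$, $0.966$, $0.981$. As $\delta\to0$, it is asymptotic to $\pi/\sqrt{8\delta}$.

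## V. Conclusions

The local error bound of [1] supports exact, dimension-free optimization even when the errors are adversarial and hidden from the sender. In the Euclidean norm, hiding them costs an additive delay whose jumps occur at $1-\delta=\cos(\pi/(4j))$, $j\ge1$.

These results concern communication only. The codes are obtained by existence arguments and decoded by exhaustive search, the constants are large, and we report no experiments. Efficient constructions, the behavior exactly at the thresholds, and the thresholds for other $\ell_p$ norms remain open.

## Appendix

### A. Proof of Lemma 1

Let $m=\lceil4B/(\delta d)\rceil$ and $q=md$, so that $B\le\delta q/4$. Give $(\mathbb R^d)^m$ the maximum of the $m$ norms, and normalize volume so that its unit ball has volume $1$. Draw $2^B$ codewords independently and uniformly from this ball.

Let $p(y)$ be the probability that one codeword lies within $1-\delta/2$ of $y$. Both $\sup p$ and $\int p$ are at most $(1-\delta/2)^q$. For $L+1$ given codewords, let $Z$ be the volume of the set of points within $1-\delta/2$ of all of them. Then
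$$\mathbb EZ=\int p^{L+1}\le e^{-\delta q(L+1)/2}.$$
If these codewords have a common output, then $Z\ge(\delta/2)^q$. By Markov's inequality and a union bound over at most $2^{B(L+1)}$ sets, the code fails with probability at most
$$\exp\big(q[\ln(2/\delta)-\delta(L+1)/4]\big).$$
This is less than $1$, because $\ln(2/\delta)<1/\delta\le\delta L/4$. ∎

### B. Proof of Theorem 1

All constants in this proof are absolute. Let $R(B)$ be the number of width-one rounds needed to deliver $B$ bits across an edge. Protocols are padded to a fixed length. Clearly $R(B)\le B$.

**Step 1: hashing.** Let $L$ be as in Lemma 1 and $\beta=\lceil\log L\rceil\ge2$, so that $\beta=\mathcal O(\log(2/\delta))$. A random map $\{0,1\}^B\to[L^2]$ fails to be injective on a given set of at most $L$ words with probability less than $1/2$. There are at most $2^{LB}$ nonempty such sets. Hence some family of $LB$ maps contains an injective one for each set.

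Alice sends her word by Lemma 1. Bob delivers the index of a map that is injective on his list, and Alice sends its value on her word bit by bit. Therefore
$$R(B)\le\Big\lceil\frac{4B}{\delta d}\Big\rceil+2\beta+R(B'),\qquad B'=\beta+\lceil\log B\rceil. \tag{8}$$
For $B>8\beta$, we have $B'\le B/2$ and $B'\le\max\{8\beta,2\log B\}$. After $\mathcal O(\log^*B)$ applications of (8), at most $8\beta$ bits remain. Thus
$$R(B)=\mathcal O(1/\delta+\beta\log^*B)\qquad\text{for }B\le d. \tag{9}$$

Put $z=\log^{(3)}d$, and let $c_1$ be a large constant. If $z<c_1/\delta$, then (9) gives $R(d)=\mathcal O(1/\delta)$. So assume that $z\ge c_1/\delta$. Three applications of (8) cost $\mathcal O(1/\delta)$ rounds and leave a word of at most $3z$ bits. It remains to deliver one symbol from $[N]$, where $N\le2^{3z}$. We again call its holder Alice.

**Step 2: a Euclidean channel.** We use Dvoretzky's theorem in the following form [26]. For some $c_0>0$ and all $\eta\in(0,1/2]$, every $d$-dimensional normed space has a subspace of dimension $M=\lfloor c_0\eta^3\log d\rfloor$ that is $(1+\eta)$-isomorphic to Euclidean space.

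Apply this to the dual of $X$ with $\eta=\delta/2$, and take the adjoint of the embedding. We obtain a linear map $A:X\to\ell_2^M$ of norm at most $1+\delta/2$ under which the image of the unit ball contains the unit ball. The sender lifts its input through $A$, and the receiver applies $A$. Each call then acts as a Euclidean call in $\mathbb R^M$, with error at most $(1+\delta/2)(1-\delta)\le1-\delta/2$.

If $j$ basis vectors of $\mathbb R^M$ lie within $1-\delta/2$ of one point, comparison with their centroid gives $1-1/j\le(1-\delta/2)^2$. Hence the basis vectors form a one-call code of list size $L'=\lceil2/\delta\rceil$.

Let $k=\mathcal O(\delta^{-1/2})$ be the least odd number with $\rho_k>1-\delta/2$. With list size $L'$, views of level at most $k$ have length at most $\lambda=(L'+1)^{k-1}=2^{\mathcal O(1/\delta)}$. For $c_1$ large enough,
$$\lambda\log N\le3z\,2^{z/2}\le2^{z-1}\le\log M .$$
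So the views of each level can be assigned distinct basis vectors, and Algorithm 1 takes $k$ rounds of width one.

**Step 3: elimination.** Alice delivers the order type of $v_k$. Bob discards the candidates of other types. He then delivers a table listing, by their numbers in $[L']$, the pairs of remaining candidates that have different roots. For each pair, the table includes the positions $P$ from Lemma 2. Both messages have $2^{\mathcal O(1/\delta)}\le d$ bits, so by (9) they cost $\mathcal O(1/\delta)$ rounds.

While some listed pair has both members remaining, the parties take the first such pair. Alice sends $S(e_{u_1},\dots,e_{u_k})$, where $u=v_k[P]$ and the $e_s$ are the basis vectors. The tuple $u$ is increasing because the order types agree, so this is a unit vector.

By (3), the vectors that the two candidates would have produced are $2\rho_k>2(1-\delta/2)$ apart. At least one candidate is therefore inconsistent with the output. Bob discards such a candidate and identifies it with one bit.

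The true view is never discarded. After at most $2L'$ rounds, all remaining candidates have the same root, which is Alice's symbol. Hence $R(d)=\mathcal O(1/\delta)$. Serving the two directions of each edge in turn completes the proof of (i).

**Step 4: the lower bound.** Let $\tau=\sqrt{1-\rho^2}$, so that $\tau\le\rho$. Write an input as $r\omega$, with $r\in[0,1]$ and $\|\omega\|=1$. If a unit vector $\theta$ satisfies $\langle\theta,\omega\rangle\ge\tau$, then
$$\|r\omega-\tau\theta\|^2\le r^2-2r\tau^2+\tau^2\le\rho^2 .$$
The cap of such $\theta$ has at least the area of its base, a $(d-1)$-ball of radius $\rho$. The volume of the unit $d$-ball is at most twice that of the unit $(d-1)$-ball. So the cap has normalized measure at least $\rho^d/(2d)$.

Deliver Bob's messages without error. In each round, averaging over $\theta$ gives an output $\tau\theta$ that is legal for at least a fraction $\rho^d/(2d)$ of the words still possible. Correct delivery in $T$ rounds therefore requires $2^d(\rho^d/(2d))^T\le1$. Since $\log(1/\rho)\le2\delta$, this gives (ii). ∎

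### C. Proof of Theorem 2

Let $g_i$ be the average of the gradients over the subtree of $i$. It is $\ell$-Lipschitz. We prove by induction that, at the start of iteration $t$,
$$\|\nabla f(x_t)\|\le s_t,\qquad\|\hat y_i-g_i(x_t)\|\le s_t\quad(i\ne1). \tag{10}$$
This holds for $t=0$.

Within iteration $t$, we claim that $\|\hat y_i-g_i(x_t)\|\le2^{-h}s_t$ after $h$ transmissions of agent $i$. Argue by induction on the step. Before the $h$-th transmission of $i$, each child has transmitted $h+1$ times. Hence $\|y_i-g_i(x_t)\|\le2^{-h-1}s_t$, and
$$\|y_i-\hat y_i\|\le(2^{-h-1}+2^{1-h})s_t\le2^{2-h}s_t .$$
So the argument of $\mathcal Q$ is in the unit ball, and the new error is at most $(2^{-h-1}+2^{-h-4})s_t\le2^{-h}s_t$.

Every $i\ne1$ transmits at least five times. Therefore $\|y_1-\nabla f(x_t)\|\le s_t/32$ and $\|y_1\|\le2s_t$, which gives
$$\|z_t-\nabla f(x_t)\|\le s_t/16 . \tag{11}$$
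The update changes each $g_i$ by at most $\|z_t\|$. Together with the definition of $s_{t+1}$, this proves (10) for $t+1$.

By smoothness and (11),
$$2\ell\big(f(x_{t+1})-f(x_t)\big)\le-\|\nabla f(x_t)\|^2+\frac{s_t^2}{256},\qquad s_{t+1}^2\le8\|\nabla f(x_t)\|^2+\frac{18s_t^2}{256}.$$
Thus $V_t=2\ell(f(x_t)-f^*)+s_t^2/16$ satisfies
$$V_{t+1}\le V_t-\tfrac12\|\nabla f(x_t)\|^2-\tfrac1{32}s_t^2 . \tag{12}$$
By Theorem 1, an iteration takes a fixed number $K=\mathcal O(D/\delta)$ of rounds, so $x^{(r)}=x_{\lfloor r/K\rfloor}$. Summing (12) bounds the left side of (4) by $2KV_0/T$. Under Assumption 3, (12) gives $V_{t+1}\le(1-\nu/(2\ell))V_t$, and (5) follows. ∎

### D. Proof of Theorem 3

**Step 1: one word in $k$ rounds.** Consider a word of $b'd$ bits, with $b'$ fixed. Run Algorithm 1 with the code of Lemma 1. Views contain boundedly many symbols, so this needs width $\mathcal O(1)$.

In round $k$, Alice also sends the order type of $v_k$ bit by bit. For every $k$-tuple $P$ of positions, she sends $F(v_k[P])$ if $v_k[P]$ is increasing, and zeros otherwise. Here $F$ is the separator of Lemma 3. The total width has the order stated in the theorem.

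Bob keeps the candidates that are consistent with these additional calls. They include $v_k$ and all have the same order type. If two of them had different roots, Lemma 2 would give a call in which their inputs are more than $2\rho$ apart. This is impossible, so Bob learns the word in round $k$. He already has a list of $L$ words containing it after round $1$.

**Step 2: sending before decoding.** Let $\mu_{e,t}$ be the word that the $b$-bit algorithm sends on the directed link $e$ in step $t$. It is a function of the sender's cost and earlier incoming words. Extend this function arbitrarily to all sequences of incoming words.

In round $t$, the sender on $e$ starts Step 1 for a *table* $U_{e,t}$ of $H=L^{2|\mathcal E|(k+D)}$ words, defined below. At the end of that round, the receiver has a list of $L$ tables. Let $\pi_{e,t}\in[L]$ be the first position of the true table in this list. The receiver learns $\pi_{e,t}$ in round $t+k-1$, and floods it through the network bit by bit in $D$ further rounds.

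At the start of round $t$, all agents therefore know the numbers $\pi_{e',s}$ with $s\le t-k-D$. A *guess for round $t$* assigns values to the remaining numbers $\pi_{e',s}$ with $s<t$. There are at most $H$ guesses. The table $U_{e,t}$ has one entry for each guess, and is padded to length $H$.

Given a guess, the sender has values for all $\pi_{e',s}$ with $s<t$. For each incoming link $e'$ and each $s<t$, these values select one table from its list. They also determine a guess for round $s$, and hence one entry of that table. The sender treats the selected entries as its incoming words, computes its step-$t$ word, and stores it as the entry of $U_{e,t}$. By induction on $t$, the entry for the correct guess is $\mu_{e,t}$.

**Step 3: the delay.** We show by induction that the receiver knows $\mu_{e,t}$ at the end of round $t+k-1$. By the end of round $t+k-2$, the sender knows its incoming words of all steps before $t$, so it knows $\mu_{e,t}$. In round $t+k-1$, it sends bit by bit the index of an entry of $U_{e,t}$ equal to $\mu_{e,t}$. The receiver learns $U_{e,t}$ in the same round.

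At any time, at most $2k$ instances of Step 1 are active on an edge, each with $b'=Hb$. Flooding and indices add $\mathcal O(1)$ calls per round. None of these bounds depends on $t$. ∎

### E. Proof of Theorem 4

For the upper bounds, round each $u_i$ to an $\epsilon$-net of size at most $(3/\epsilon)^d$, and flood the results for $D$ steps. This is a $b$-bit algorithm with $b$ independent of $d$. Since $k-1\le T-D$, Theorem 3 applies.

For the lower bound, suppose that $\rho>\rho_k$ and that an algorithm of width $m$ succeeds.

**Step 1: reduction to two parties.** Choose an agent $i$ and an agent Bob at distance $D$. Let $u_i$ range over $N=2^d$ points of the unit ball at pairwise distance at least $1/2$, which exist by a volume argument. Set all other $u_j=0$. The possible minimizers are more than $2\epsilon$ apart, so Bob must identify the index of $u_i$ in $[N]$.

Merge all agents other than Bob into one party, Alice, and make her internal links error-free. Also deliver without error all messages to Bob before round $D$, and all messages from Bob up to round $D$. These messages to and from Bob do not depend on the index.

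Adding an idle round if necessary, assume that $T=D+k$. For $t\in[k]$, let block $t$ consist of the calls in rounds $D+t-1$ and $D+t$ that go to Bob if $t$ is odd, and from Bob if $t$ is even. Each block is determined by its sender's input and by the earlier blocks that the sender received. We obtain an alternating protocol with $k$ blocks of at most $2nm$ calls each. Extend its rules to all histories, with inputs in the unit ball.

**Step 2: the midpoint adversary.** We assign a history $H(w)$ to every increasing tuple $w$ of length at most $k+1$. The empty tuple gives Bob's initial history, and $(w_1)$ gives Alice's initial history with index $w_1$. For a $t$-tuple $u$, let $F_t(u)$ be the $t$-th block prescribed on the history $H(u)$. For a $(t+1)$-tuple $w$, let $H(w)$ be $H(w^\circ)$ followed by the reception of
$$Y_t(w)=\tfrac12\big(F_t(w^-)+F_t(w^+)\big).$$
Call $w$ *close* if $F_t(w^-)$ and $F_t(w^+)$ are within $2\rho$ in every call. Then $Y_t(w)$ is a legal output for both blocks.

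Suppose that, for some $(k+1)$-tuple $w$, all subtuples of at least two consecutive entries are close. Let $z$ be such a subtuple, of length $t+1$, and let $z'\in\{z^-,z^+\}$. We claim that some legal execution of $t$ blocks leaves the last sender with history $H(z')$ and the last receiver with history $H(z)$.

For $t=1$, this is immediate. For $t>1$, the tuple $z^\circ$ is one of $(z')^-$ and $(z')^+$. By induction, the histories $H(z^\circ)$ and $H(z')$ occur together after $t-1$ blocks. The block $F_t(z')$ is sent next, and the adversary outputs $Y_t(z)$. This proves the claim.

Bob's final history $H(w)$ therefore occurs with both $H(w^-)$ and $H(w^+)$. Alice's indices in these two histories are $w_{(k+1)/2}$ and $w_{(k+3)/2}$, which differ. This contradicts correctness. Hence every increasing $(k+1)$-tuple has a consecutive subtuple that is not close.

**Step 3: Ramsey's theorem.** Color each $(k+1)$-subset of $[N]$ by the length and starting position of such a subtuple, and by a call witnessing that it is not close. There are at most $q=2k^2nm$ colors.

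We use the bound of Erdős and Rado [27]. For fixed $k$ and $s'$, there is a constant $c$ with the following property. If $q\ge2$ and $\log^{(k)}N\ge cq\log q$, then every $q$-coloring of the $(k+1)$-subsets of $[N]$ has a monochromatic set of size $s'$.

Since $\rho>\rho_k\ge\rho_t$ for all $t\le k$, we may take $s'=2k+\max_{t\le k}s(t,\rho)$, with $s(t,\rho)$ from Lemma 4. Suppose that a monochromatic set of this size exists, and let $t+1$ be the length recorded in its color. Remove its $k$ smallest and $k$ largest elements. Every increasing $(t+1)$-tuple of the remaining elements extends to a $(k+1)$-tuple of the monochromatic set in which it has the recorded starting position. The recorded call of $F_t$ is then a $t$-separator of width one, contrary to Lemma 4.

Therefore $cq\log q>\log^{(k)}N=\log^{(k-1)}d$, which gives the lower bound in (ii).

Finally, for $k=2j+1$, the inequality $1-\delta<\rho_k$ is equivalent to $j+1>\pi/(4\arccos(1-\delta))$. Combining (i) and (ii) gives (7). ∎
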